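# Additive partial smoothing splines with a diverging number of pairwise independent covariates

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper determines how many additive components a partial smoothing spline can contain before the individual estimates lose their usual rates. The covariates are pairwise independent with regular marginals, the linear covariates counting as one block of dimension $o(n^{1/2})$. The $q$ component functions lie in a Sobolev ball of order $m\ge2$. Put $q_*=n^{2m/(2m+1)}$, give the smoothing parameter its usual order $1/q_*$, and let $q=o(q_*/\log^2n)$. We show that estimating the other components adds a term of order at most $(q/q_*)^5$ to the usual squared error of each estimate, and that this order is sharp in the worst case. For cubic splines with one linear covariate, the root-$n$ rate is therefore guaranteed exactly when $q=O(n^{3/5})$, and the univariate rate for a component function exactly when $q=O(n^{16/25})$. The extra term disappears under four-wise independence, whereas three-wise independence does not secure the root-$n$ rate. A cross-fitted refit removes the term under pairwise independence alone.

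KEY WORDS: Additive models; Cross-fitting; Diverging dimension; Limited independence; Oracle property; Partial smoothing splines.

Short Title: Splines with many components

## 1 Introduction

Additive models owe much of their popularity to the fact that each component can be estimated about as well as in a regression on one variable. Stone (1985) proved this for convergence rates, and van de Geer and Muro (2015) treated penalized least squares. Mammen et al. (1999) and Horowitz et al. (2006) obtained the finer oracle property, under which nothing is lost to first order by not knowing the other components. For partially linear models, Heckman (1986) showed that partial smoothing splines estimate the linear coefficients at the root-$n$ rate when the linear covariates are unrelated to the nonparametric one. Rice (1986) showed that undersmoothing may be needed otherwise. All these results hold the number $q$ of components fixed.

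Later work lets $q$ grow. Gregory et al. (2021) obtained the oracle property for a debiased estimator under sparsity, and Ferrere et al. (2026) studied minimax rates without sparsity. For moderately growing $q$ and a joint design density bounded above and below, Jirak et al. (2026) proved equivalence to a white noise model that involves only the one- and two-dimensional marginals. Under pairwise independence that model splits into $q$ separate univariate problems.

In this article, we study the additive partial smoothing spline of Du, Cheng and Liang (2012). They use it to compute the adaptive weights of a selection procedure meant for many additive components. They derive its componentwise rates assuming only that the nonparametric covariates are *pairwise* independent, but their theory treats $q$ as fixed. We ask how large $q$ can be under this assumption, and whether pairwise independence is then as good as mutual independence.

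The closest earlier result is that of Wahl (2014) on series estimators. Let $q_*=n^{2m/(2m+1)}$, so that $1/q_*$ is the univariate squared error rate for smoothness $m$. His Theorem 3 covers a covariate that is independent of all the others jointly, and its remainder is then very small. Under pairwise independence one has his Theorem 4 instead. With the usual number of basis functions per component, its remainder has order $(q/q_*)^2$, which permits $q=O(q_*^{1/2})$. With the nuisance components undersmoothed as far as possible, his bounds permit $q$ up to $q_*^{2m/(2m+1)}$, apart from logarithms. These are sufficient conditions. We know of no earlier result showing that any loss really occurs under pairwise independence for $q$ well below $q_*$.

We assume that $m\ge2$, that the marginals are regular, and that the $o(n^{1/2})$ linear covariates form one more pairwise independent block. For a smoothing parameter of order $1/q_*$ and $q=o(q_*/\log^2n)$, we prove the following.

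(i) The worst-case remainder has order $(q/q_*)^5$. The univariate rate is thus guaranteed if and only if $q=O(q_*^{4/5})$.

(ii) The remainder is negligible under four-wise independence. Three-wise independence can still destroy the root-$n$ rate.

(iii) A cross-fitted refit has the oracle property throughout this range under pairwise independence. Up to the logarithmic factor, no estimator can do so on a wider range.

The first-order bias of least squares with many regressors comes from the leverage of each observation on itself; see Newey and Robins (2018) and Lei and Ding (2021). Pairwise independence makes the leverages nearly constant, which suppresses that bias. The next term comes from pairs of observations and involves the cube of the equivalent kernel, which bivariate marginals do not determine. Our examples make this term large by combining hash families of the type of Carter and Wegman (1979) with the bent functions of Rothaus (1976). The leave-one-out arguments follow standard practice in random matrix theory (Bai and Silverstein, 2010), and four-wise independence controls a quadratic form as in Alon et al. (1999).

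Section 2 states the results, Section 3 constructs the unfavorable designs, and Section 4 discusses what remains open. The conditions and proofs are in the appendix.

## 2 Method

We observe $n$ independent copies of $(\mathbf x,\mathbf T,y)$, with $\mathbf x\in\mathbb R^p$, $\mathbf T\in[0,1]^q$ and

$$y=\mu_0+\mathbf x^\top\beta_0+\sum_{k=1}^qf_{0k}(T_k)+\epsilon. \tag{2.1}$$

The dimensions, the design and the true parameters may depend on $n$. With $J(f)=\int_0^1(f^{(m)})^2$, the additive partial smoothing spline is

$$(\tilde\mu,\tilde\beta,\tilde f_1,\dots,\tilde f_q)=\arg\min\ \frac1n\sum_{i=1}^n\Big(y_i-\mu-\mathbf x_i^\top\beta-\sum_{k=1}^qf_k(t_{ik})\Big)^2+\lambda\sum_{k=1}^qJ(f_k). \tag{2.2}$$

This is the estimator of Du et al. (2012) with an intercept added. We center each function so that $Ef_k(T_k)=0$, which only moves constants into $\mu$. We write $\|\cdot\|_2$ for the $L_2$ norm under the design, $|\cdot|$ for the Euclidean norm, and $a_n\sim b_n$ when the two sequences have the same order. Put

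$$K=\lambda^{-1/(2m)},\qquad e_n=q\lambda\Big(\frac{qK}{n}\Big)^4. \tag{2.3}$$

Here $K$ is the order of the degrees of freedom of one component. If $\lambda\sim1/q_*$, then $K/n\sim1/q_*$ and $e_n\sim(q/q_*)^5$.

Conditions (C1)–(C5) are listed in the appendix. Apart from regularity of the errors and the marginals, they require that $m\ge2$, $J(f_{0k})\le1$, $p=o(n^{1/2})$, $\lambda=O(1/q_*)$, $qK\log^2n=o(n)$, and that $\mathbf x,T_1,\dots,T_q$ be pairwise independent.

### 2.1 Convergence Rates under Pairwise Independence

Let $\beta^o$ be the least squares estimate that could be computed if every $f_{0k}$ were known. Let $f_k^o$ be the univariate smoothing spline, with the same $\lambda$, that could be computed if $\beta_0$ and the other functions were known. Both fits include an intercept. These oracle estimates have squared errors $O_P(p/n)$ and $O_P(K/n)$.

**PROPOSITION 2.1.** *Under Conditions (C1)–(C5), for any $k=k_n\in\{1,\dots,q\}$,*

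$$|\tilde\beta-\beta^o|^2=o_P(p/n)+O_P(e_n),\qquad\|\tilde f_k-f_k^o\|_2^2=o_P(K/n)+O_P(e_n). \tag{2.4}$$

In particular, if $p$ is fixed and $ne_n\to0$, then $\tilde\beta$ has the same normal limit as $\beta^o$. The term $e_n$ is attained whenever it is not negligible.

**PROPOSITION 2.2.** *Let $m\ge2$ and $p=1$, and let $q$ and $\lambda$ satisfy (C5). In each case below there are a constant $c>0$ and a sequence of models satisfying (C1)–(C4), in which $\mathbf T$ has uniform marginals and joint density at least $1/3$, such that the stated conclusion holds.*

*(a) If $1/n=O(e_n)$, then $P(|\tilde\beta-\beta^o|^2\ge ce_n)\to1$.*

*(b) If $K/n=O(e_n)$, then $f_{01}=0$ and $P(\|\tilde f_1-f_1^o\|_2^2\ge ce_n)\to1$.*

Take $\lambda\sim1/q_*$ and $p=1$. Within the range (C5), the univariate rate holds for all models satisfying the conditions if and only if $q=O(q_*^{4/5})$. The root-$n$ rate does so if and only if $q=O(q_*n^{-1/5})$.

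Undersmoothing is the usual remedy for bias in a partial spline. For cubic splines, however,

$$e_n=q^5/n^4,$$

whatever the value of $\lambda$. Once $q/n^{3/5}\to\infty$, no sequence $\lambda$ allowed by (C5) guarantees root-$n$ consistency.

### 2.2 Higher Orders of Independence

Call the design $d$-wise independent if any $d$ of $\mathbf x,T_1,\dots,T_q$ are mutually independent.

**PROPOSITION 2.3.** *(a) If (C1)–(C5) hold and the design is four-wise independent, then (2.4) holds without the terms $O_P(e_n)$.*

*(b) Let $m\ge2$, $p=1$ and $\lambda\sim1/q_*$. Suppose that (C5) holds and $1/n=O(e_n/K^4)$. Then there are $c>0$ and a sequence of three-wise independent models satisfying (C1)–(C4) for which $P(|\tilde\beta-\beta^o|^2\ge ce_n/K^4)\to1$.*

In (b) the root-$n$ rate fails when $q/n^{(8m+3)/(10m+5)}\to\infty$. This is compatible with (C5) for every $m\ge2$. Hence four is the smallest order of independence that gives (2.2) the oracle property on the whole range (C5).

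### 2.3 Refit on a Split Sample

The loss under pairwise independence is due to the estimator, and sample splitting in the manner of Schick (1986) removes it. Let $n$ be even, and compute (2.2) on one half of the data. On the other half, compute the oracle fits, with the first-half estimates in place of the true nuisance components. Exchange the halves and average. Call the results $\hat\beta$ and $\hat f_k$.

**PROPOSITION 2.4.** *(a) Under (C1)–(C5), $|\hat\beta-\beta^o|^2=o_P(p/n)$ and $\|\hat f_k-f_k^o\|_2^2=o_P(K/n)$ for any $k=k_n$.*

*(b) Suppose instead that $q/q_*\to\infty$. Let the $T_k$ be mutually independent and uniform, the errors standard normal, and $\mu_0,\beta_0$ known. For every $L>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup P\big(\|\check f-f_{01}\|_2^2>L/q_*\big)\ge1/16,$$

*where the infimum is over all estimators and the supremum is over the functions allowed by (C2).*

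Table 1 collects the results for cubic splines.

## 3 Examples

This section constructs the models used in Propositions 2.2 and 2.3(b).

### 3.1 A Pairwise Independent Design

Let $q_0$ be the largest power of 4 below $q$. Let $Q$ be a power of 2 in $[C_0K,2C_0K)$, where $C_0$ is a large constant fixed in Section A.3. In the ranges considered, $Q\le q_0$ for large $n$. Divide $[0,1]$ into $Q$ equal cells, numbered from zero.

Index $q_0$ of the covariates $T_2,\dots,T_q$ by the elements $\alpha$ of the field $\mathbb F$ of order $q_0$. Let $\mathbb V$ be the space of binary vectors of length $\log_2Q$, and let $\pi:\mathbb F\to\mathbb V$ be additive and onto. Draw a *seed* $(\theta,\tau)$ uniformly from $\mathbb V\times\mathbb F$ and put

$$A_\alpha=\theta+\pi(\alpha\tau). \tag{3.1}$$

The $A_\alpha$ are uniform and pairwise independent. Two different seeds give the same $A_\alpha$ for at most $q_0/Q$ values of $\alpha$.

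For each $\alpha$, let $\mathcal I_\alpha$ be a bijection from $\mathbb V$ to the cells that sends the vectors with first digit zero to the even cells. These bijections are chosen in Section A.3. Draw an independent *label* $\zeta$ uniformly from $\{1,-1,0\}$. Given the seed and the label, let the $T_\alpha$ be independent, with $T_\alpha$ uniform on

- the cell $\mathcal I_\alpha(A_\alpha)$, if $\zeta=1$;
- the union of the cells with the same parity as $\mathcal I_\alpha(A_\alpha)$, if $\zeta=-1$;
- the whole interval, if $\zeta=0$.

Under each label the $T_\alpha$ are uniform and pairwise independent.

Let $B_\alpha$ be $1$ or $-1$ according as $T_\alpha$ lies in an even or an odd cell. Writing $\alpha_1,\alpha_2,\dots$ for the binary coordinates of $\alpha$, put

$$\varsigma_\alpha=(-1)^{\alpha_1\alpha_2+\alpha_3\alpha_4+\cdots},\qquad\rho=q_0^{-1/2}\sum_\alpha\varsigma_\alpha B_\alpha.$$

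When $\zeta\ne0$, the vector $B=(B_\alpha)$ is a uniformly distributed *signed character*, that is, plus or minus an additive character of $\mathbb F$. The sum defining $\rho$ then factors over pairs of binary coordinates, and each factor is $\pm2$. Hence $\rho=\pm1$.

Let $S=\zeta\rho$ if $\zeta\ne0$, and let $S$ be an independent fair sign if $\zeta=0$. Under both nonzero labels, $E(\rho\mid T_\alpha,\zeta)=q_0^{-1/2}\varsigma_\alpha B_\alpha$. Thus $E(S\mid T_\alpha)=0$, and $S$ is independent of each $T_\alpha$.

For Proposition 2.2(a), take $x=S$. For Proposition 2.2(b), take $T_1=(1+SU)/2$ with $U$ independent and uniform, and let $x$ be an independent fair sign. All remaining $T_k$ are uniform and independent of everything else.

To define the true functions, fix a smooth function $\varphi$ of period 2 that vanishes near the even integers and has $\varphi^{(m-1)}(1)=1$. Let $f$ be a centered function with

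$$f^{(m)}(t)=\varphi^{(2m)}(Qt)+(-1)^m(K/Q)^{2m}\varphi(Qt). \tag{3.2}$$

Take $f_{0\alpha}=c_0\varsigma_\alpha f$, with a constant $c_0>0$ so small that $J(f_{0\alpha})\le1$. The other component functions are zero.

### 3.2 A Three-wise Independent Design

Keep the true functions, but use only the labels $-1$ and $0$, each with probability $1/2$. The covariates not indexed by $\mathbb F$ are independent and uniform. Any three coordinates of a random signed character are independent, so $\mathbf T$ is three-wise independent.

Let $\rho_0=E(|\rho|\mid\zeta=0)$, which lies in $[3^{-1/2},1]$. Let $x$ be a sign with

$$E(x\mid\mathbf T,\zeta=-1)=\rho_0\rho,\qquad E(x\mid\mathbf T,\zeta=0)=-\operatorname{sign}(\rho).$$

Both functions are odd in $B$, so $Ex=E(xB_\alpha B_{\alpha'})=0$. The two labels contribute $\pm\varsigma_\alpha\rho_0q_0^{-1/2}/2$ to $E(xB_\alpha)$, and these cancel. Hence $x$ is independent of every pair of the $T_k$.

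## 4 Discussion

With few components, the first-order behavior of an additive fit is governed by the bivariate marginals of the design. Propositions 2.1 and 2.2 locate the point at which this stops being true for (2.2) under pairwise independence. Proposition 2.2(b) also bears on adaptive penalties, since it inflates the initial estimate of a null component. We have not analyzed the selection procedure that follows this initial estimate.

The lower bounds are worst-case statements. The designs and the true functions change with $n$, and the joint densities are not uniformly bounded above. The upper bounds do not cover $m=1$, or linear covariates with $E(\mathbf x\mid T_k)\ne0$, which Du et al. (2012) allow when $q$ is fixed. The exact thresholds under three-wise independence remain open. For the linear coefficient of a cubic spline, our results place the threshold between $n^{3/5}$ and $n^{19/25}$.

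## Appendix

This appendix lists the conditions, proves two lemmas on the inverse of the penalized Gram operator, and then proves the propositions. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $k$, and $n$ is taken large.

### A.1 Conditions and Two Lemmas

(C1) The error $\epsilon$ is independent of $(\mathbf x,\mathbf T)$ and has a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

(C2) The integer $m\ge2$ is fixed. Each $T_k$ has a density on $[0,1]$ between $c$ and $C$. Also $Ef_{0k}(T_k)=0$ and $J(f_{0k})\le1$.

(C3) The entries of $\mathbf x$ are bounded by $C$, $E\mathbf x=0$, the eigenvalues of $E\mathbf x\mathbf x^\top$ lie in $[c,C]$, and $1\le p=o(n^{1/2})$.

(C4) The $q+1$ random elements $\mathbf x,T_1,\dots,T_q$ are pairwise independent.

(C5) The parameter $\lambda$ is nonrandom, $\lambda=O(n^{-2m/(2m+1)})$, and $qK\log^2n=o(n)$.

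Put $d_0=p$, $d_k=K$ for $k\ge1$, $N=1+p+qK$ and $\delta=N/n$. Then $\delta\log^2n\to0$, $\lambda\le CK/n$ and $q\lambda\le C\delta$. Write $z_i=(\mathbf x_i,\mathbf t_i)$. Let $z$ and $z'$ be further independent copies, and let $E'$ integrate over $z'$ only.

Let $\mathcal H$ be the space of functions $w=\mu+\mathbf x^\top\beta+\sum_kw_k(t_k)$ with centered Sobolev components. Give it the Hilbert norm $\|w\|^2=\|w\|_2^2+\lambda\sum_kJ(w_k)$. By (C4),

$$\mathcal H=\mathbb R\oplus\mathcal H_0\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_q$$

is an orthogonal sum for both norms, where $\mathcal H_0$ is the linear part. Let $\Pi_k$ project onto $\mathcal H_k$. By (C2), (C3) and the Sobolev interpolation inequalities, every $w\in\mathcal H_k$ satisfies

$$\|w\|_\infty^2\le Cd_k\|w\|^2,\qquad\text{and}\qquad\int_0^1(w^{(1)})^2\le CK^2\|w\|^2\ \text{ if }k\ge1. \tag{A.1}$$

Let $\Phi(z)$ represent evaluation at $z$, and put $\Phi_k=\Pi_k\Phi$, so that $E\Phi_k=0$. Define the equivalent kernel $G(z,z')=\langle\Phi(z),\Phi(z')\rangle$ and the operator $\Sigma=E\,\Phi\otimes\Phi$. Then $\langle u,\Sigma v\rangle=E(uv)$, $0\preceq\Sigma\preceq I$, and $\Sigma$ commutes with each $\Pi_k$. By (A.1),

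$$\|\Phi_k\|^2\le Cd_k,\quad\operatorname{tr}(\Pi_k\Sigma)\le Cd_k,\quad|G|\le CN,\quad E'G(z,z')^2\le CN. \tag{A.2}$$

Let $\hat\Sigma=n^{-1}\sum_i\Phi(z_i)\otimes\Phi(z_i)$ and $\Delta=\hat\Sigma-\Sigma$. We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1), which is dimension free and extends to our operators by finite rank approximation. Suppose the $X_i$ are independent, centered and self-adjoint, with $\|X_i\|\le L$ and $\sum EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,

$$P\Big(\big\|\sum X_i\big\|>t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2}{2\|V\|+2Lt/3}\Big).$$

Take $L=C\delta$, $V=C\delta\Sigma$ and $t=\eta:=(\delta\log^2n)^{1/4}$, which tends to zero. This gives

$$P(\|\Delta\|>\eta)\le CN\exp(-c\eta^{-2}\log^2n). \tag{A.3}$$

Define

$$R=\{(1+n^{-1})I+\Delta\}^{-1},\qquad\bar R=ER,\qquad b_k=\|\Pi_k\bar R(I-\Pi_k)\|.$$

The term $n^{-1}I$ is only a device of the proof, ensuring that $\|R\|\le n$ always. Write $[Y]_s=(E|Y|^s)^{1/s}$. By (A.3), the event $\|\Delta\|>\eta$ contributes less than any power of $1/n$ to $[Y]_s$ whenever $s\le\log n$ and $Y$ is polynomially bounded. This remains true for a union of polynomially many such events. We omit these contributions, and so treat $\|R-I\|\le C\eta$ as holding for the sample and all its resampled versions.

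Let $R_-$ be $R$ with $z_1$ deleted, the divisor $n$ being kept. Put $\ell=\langle\Phi(z_1),R_-\Phi(z_1)\rangle/n$, which lies in $[0,C\delta]$. The Sherman–Morrison formula gives

$$R=R_--\frac{R_-\Phi(z_1)\otimes R_-\Phi(z_1)}{n(1+\ell)},\qquad(Rv)(z_1)=\frac{(R_-v)(z_1)}{1+\ell}. \tag{A.4}$$

Hence $0\preceq ER_--\bar R\preceq n^{-1}E(R_-\Sigma R_-)$, and deleting an observation changes $\bar R$ by $O(1/n)$.

We also use Theorem 2 of Boucheron et al. (2005). Let $Y$ be a real function of independent variables, and let $Y^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. Their theorem and Jensen's inequality give, for $s\ge2$,

$$[(Y-EY)_+]_s\le C\sqrt s\,\Big[\Big\{\sum_j(Y-Y^{(j)})_+^2\Big\}^{1/2}\Big]_s. \tag{A.5}$$

**LEMMA A.1.** *Assume (C2)–(C5). Let $|w|_*$ be either $\|\Pi_kw\|$ or the $L_3$ norm $\|w\|_3$ under the design, and put $a=1+[\,|\bar R\Phi(z)|_*]_{\log n}$. For nonrandom $v$ and $3\le s\le\log n$,*

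$$[\,|(R-\bar R)v|_*]_s\le Ca\sqrt{s/n}\,\|v\|. \tag{A.6}$$

*In particular,*

$$E\|\Pi_k(R-\bar R)v\|^2\le C(d_k/n+\delta b_k^2)\|v\|^2. \tag{A.7}$$

*The same holds with one or two observations deleted.*

*Proof of Lemma A.1.* Let $R^{(j)}$ be $R$ with $z_j$ replaced by an independent copy $z_j'$. We first note that

$$[\,|(R-\bar R)v|_*]_s\le C\sqrt s\,\Big[\Big\{\sum_j|(R-R^{(j)})v|_*^2\Big\}^{1/2}\Big]_s.$$

To bound the mean of $Y=|(R-\bar R)v|_*$ by the right side, apply (A.5) with both signs. For the first seminorm do so coordinatewise with exponent 2. For the second do so pointwise with exponent 3, and use Minkowski's inequality. A further application of (A.5), to $Y$ itself, gives the display.

The resolvent identity reads

$$(R-R^{(j)})v=n^{-1}\{(Rv)(z_j')\,R^{(j)}\Phi(z_j')-(Rv)(z_j)\,R^{(j)}\Phi(z_j)\}.$$

Let $W$ be the largest of the $2n$ variables $|R^{(j)}\Phi(z_j)|_*$ and $|R\Phi(z_j')|_*$. Each has the law of $|R\Phi(z)|_*$. So $[W]_{\log n}\le Ca_1$, where $a_1=1+[\,|R\Phi(z)|_*]_{\log n}$ is finite.

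Taking $v=\Phi(z_j')$ in the identity gives $|R^{(j)}\Phi(z_j')|_*\le W+C\delta\{|R^{(j)}\Phi(z_j')|_*+W\}$, so this quantity is at most $2W$. For general $v$ it follows that

$$\sum_j|(R-R^{(j)})v|_*^2\le\frac{CW^2}{n^2}\sum_j\{(Rv)(z_j)^2+(Rv)(z_j')^2\}\le\frac{CW^2\|v\|^2}{n}.$$

This proves (A.6) with $a_1$ in place of $a$. Apply that bound to $v=\Phi(z)$, conditionally on $z$. It gives $a_1\le a+C(\delta\log n)^{1/2}a_1$, whence $a_1\le2a$.

Finally, $\|\Pi_k\bar R\Phi(z)\|\le C(d_k^{1/2}+b_kN^{1/2})$, which gives (A.7). Deleting observations changes nothing in the argument. □

For a bounded function $a(z)$, put $M[a]=E\{a(z)\Phi(z)\otimes\Phi(z)\}$, so that $\|M[a]\|\le\|a\|_\infty$. Define

$$D(z)=G(z,z),\quad F(z)=E'\{G(z,z')^2D(z')\},\quad\mathcal C=E\{G(z,z')^3\,\Phi(z)\otimes\Phi(z')\}.$$

**LEMMA A.2.** *Assume (C2)–(C5). In operator norm,*

$$\bar R=I+\frac{M[D]}{n}+\frac{M[D]^2-M[D^2]+M[F]+\mathcal C}{n^2}+o(\delta^2)+O(1/n). \tag{A.8}$$

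*Each of the four operators in the second numerator has norm $O(N^2)$.*

*Proof of Lemma A.2.* The first three norm bounds follow from (A.2). For the fourth, (A.2) and the Cauchy–Schwarz inequality give

$$|\langle u,\mathcal Cv\rangle|\le CN\,E\{|u(z)|\,G(z,z')^2\,|v(z')|\}\le CN^2\|u\|\|v\|.$$

Let $Z_i=\Phi(z_i)\otimes\Phi(z_i)-\Sigma$. Then $E\Delta=0$ and

$$E\Delta^2=\frac{M[D]-\Sigma^2}{n},\qquad E\Delta^3=\frac{EZ_1^3}{n^2}=\frac{M[D^2]+O(N)}{n^2},$$

$$E\Delta^4=\frac{EZ_1^4}{n^3}+\frac{n-1}{n^3}\{(EZ_1^2)^2+EZ_1Z_2^2Z_1+EZ_1Z_2Z_1Z_2\}.$$

Here $\|EZ_1^4\|\le CN^3$. Expand the three terms in braces. In any product containing a factor $\Sigma$, one of $z_1,z_2$ occurs at most once and can be integrated out. The other occurs at most twice, so the expectation is $O(N)$. The products without such a factor give $M[D]^2$, $M[F]$ and $\mathcal C$. In particular, $\|E\Delta^4\|\le C\delta^2$.

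Now $R=I-\Delta+\Delta^2-\Delta^3+\Delta^4(I+\Delta)^{-1}+O(1/n)$. The fifth term lies between $(1-2\eta)\Delta^4$ and $(1+2\eta)\Delta^4$. Taking expectations proves (A.8). □

### A.2 Proof of Proposition 2.1

Let $g_0$ and $\tilde g$ be the true and fitted regression functions. Put $\xi=n^{-1}\sum_i\epsilon_i\Phi(z_i)$, $r=(I-\Sigma)g_0$ and $r_k=\Pi_kr$. The penalty equals $\langle g,(I-\Sigma)g\rangle$, so the normal equation gives

$$\tilde g-g_0=(I+\Delta)^{-1}(\xi-r).$$

The vector $r$ has no constant or linear part, and $\|r_k\|^2\le\lambda J(f_{0k})\le\lambda$. Hence $\|r\|^2\le q\lambda$.

Let $\Pi_k^+$ project onto $\mathbb R\oplus\mathcal H_k$. The oracle estimate $g_k^o$ of block $k\ge0$ has error $\Pi_k(I+\Pi_k^+\Delta\Pi_k^+)^{-1}\Pi_k^+(\xi-r)$. For any operator $A$ determined by the design,

$$E(\|\Pi_kA\xi\|_2^2\mid z_1,\dots,z_n)=\frac{\sigma^2}{n}\operatorname{tr}(\Pi_k\Sigma A\hat\Sigma A^*)\le C\|A\|^2d_k/n.$$

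Both inverses above differ from $I$ by $O(\eta)$, and $\|r_k\|^2\le Cd_k/n$. Therefore, in the norm $\|\cdot\|_2$,

$$g_k^o-\Pi_kg_0=\Pi_k\xi-r_k+o_P(\sqrt{d_k/n})=O_P(\sqrt{d_k/n}). \tag{A.9}$$

The error $\Pi_k(\tilde g-g_0)$ has the same expansion with the additional term $-\Pi_kR(r-r_k)$. Since $q\lambda\to0$ and $\delta\to0$, (A.7) gives

$$\Pi_k\tilde g-g_k^o=-\Pi_k\bar R(r-r_k)+o_P\big(\sqrt{d_k/n}+b_k\sqrt{q\lambda}\big). \tag{A.10}$$

It remains to bound $q\lambda b_k^2$.

Take unit vectors $u\in\mathcal H_k$ and $v\perp\mathcal H_k$, so that $E(uv)=0$. We have $D=1+\|\Phi_0\|^2+\sum_{j\ge1}\|\Phi_j\|^2$. The second term is at most $Cp$. By pairwise independence the last sum has variance at most $CqK^2$. Hence

$$|\langle u,M[D]v\rangle|=|E(uDv)|\le Cp+C\|u\|_\infty q^{1/2}K.$$

Lemma A.2 and (A.1) now give

$$b_k\le C\{p/n+(d_kq)^{1/2}K/n+\delta^2\}. \tag{A.11}$$

Thus $q\lambda b_k^2\le o(1/n)+Cd_k\lambda(qK/n)^2+Ce_n$. For the middle term,

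$$d_k\lambda(qK/n)^2=(d_k^2nK^{2-6m})^{1/5}(d_k/n)^{3/5}e_n^{2/5}=o(d_k/n+e_n). \tag{A.12}$$

Indeed, $n\le CK^{2m+1}$. So $d_k^2nK^{2-6m}$ is at most $CK^{5-4m}$ for $k\ge1$, and at most $C(p^2/n)K^{4-2m}$ for $k=0$. Both tend to zero. By (C3), the norm on $\mathcal H_0$ is equivalent to $|\beta|$, and (2.4) follows. □

### A.3 Proof of Proposition 2.2

In both cases $e_n\ge c/n$, so $q^5\ge cn^3$. Since $qK\le n$, we get $q/K\ge cn^{1/5}$. Also $K\to\infty$ and $N\sim q_0Q$.

Use the models of Section 3.1. Take $k=0$ and $u=x$ in case (a), and $k=1$ and $u=t_1-1/2$ in case (b). Then $|u|\le1$, $\Sigma u=u$ and $r_k=0$. By (A.10)–(A.12), it suffices to prove that $\langle u,\bar Rr\rangle\ge c\sqrt{e_n}$.

*Step 1: the vector $r$.* Let $\psi(t)=Q^{-m}\varphi^{(m)}(Qt)$. By (3.2) and integration by parts, $\lambda\int f^{(m)}w^{(m)}=\langle\psi,w\rangle$ for all $w\in\mathcal H_\alpha$. Hence $r=c_0\sum_\alpha\varsigma_\alpha\psi(t_\alpha)$. The average of $\psi$ on cell $j$ is $(-1)^jQ^{-m}$. With $\nu=c_0q_0^{1/2}Q^{-m}\sim(q\lambda)^{1/2}$, we obtain

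$$E(r\mid\zeta,\theta,\tau,B)=\nu\rho,\qquad\operatorname{Var}(r\mid\zeta,\theta,\tau,B)\le C\nu^2,\qquad\|r\|\le C\nu. \tag{A.13}$$

*Step 2: the terms of (A.8) other than $\mathcal C$.* Since $E(ur)=0$, we have $|\langle u,M[a]r\rangle|\le C\nu\operatorname{sd}(a)$ for any $a$. Now $\operatorname{sd}(D)\le Cq^{1/2}K=o(N)$. By (A.12), the term $M[D]/n$ contributes $o(\sqrt{e_n})$. Also $\operatorname{sd}(D^2)=o(N^2)$. Next,

$$F=(ED)\langle\Phi,\Sigma\Phi\rangle+E'\{G(z,z')^2(D(z')-ED)\}.$$

The function $\langle\Phi,\Sigma\Phi\rangle$ is additive and has standard deviation at most $Cq^{1/2}K$. By (A.2) and Schur's test, the last term has $L_2$ norm at most $CN\operatorname{sd}(D)$. So $\operatorname{sd}(F)=o(N^2)$.

Finally, $\|M[D]u-(ED)u\|\le\operatorname{sd}(D)$, which gives $\langle u,M[D]^2r\rangle=o(N^2\nu)$. As $\delta^2\nu\sim\sqrt{e_n}$, it remains to show that

$$\langle u,\mathcal Cr\rangle=E\{u(z)G(z,z')^3r(z')\}\ge cN^2\nu.$$

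*Step 3: twins.* Call $z$ and $z'$ *twins* if both have label 1 and their seeds agree. This has probability $1/(9q_0Q)\ge c/N$.

Let $\gamma(t,t')$ be the common reproducing kernel of $\mathcal H_1,\dots,\mathcal H_q$. Testing $\gamma(t,t)=\sup_ww(t)^2/\|w\|^2$ on a centered bump of width $1/K$ gives $\gamma(t,t)\ge cK$. By (A.1),

$$|\gamma(t,t')-\gamma(t,t)|\le CK^{3/2}|t-t'|^{1/2}.$$

Fix $C_0$ so large that $\gamma(t,t')\ge cK/2$ whenever $t$ and $t'$ lie in one cell.

Condition on $z,z'$ being twins with a given seed. Then $G(z,z')$ is a sum of $q+2$ independent terms, each bounded by $CK$. The $q_0$ terms indexed by $\mathbb F$ are at least $cK/2$, and all but three of the others have mean zero. So $G$ has conditional mean $\bar G\ge cN$ and conditional standard deviation $o(N)$. Since $|G|\le CN$, we get $G^3=\bar G^3+o(N^3)$ in conditional $L_2$.

Under the same conditioning $z$ and $z'$ are independent, and $u(z)$ has mean $\rho$ or $\rho/4$. By (A.13), $u(z)r(z')$ has mean at least $\nu/4$ and $L_2$ norm at most $C\nu$. Twins therefore contribute at least $(c/N)N^3\nu=cN^2\nu$.

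*Step 4: other pairs.* Choose the bijections $\mathcal I_\alpha$ independently and uniformly among those allowed. Condition on the labels and seeds of a pair that are not twins. After averaging over the bijections, the pairs $(T_j,T_j')$ are independent over $j$. All but at most $q_0/Q$ of them have joint density at most 8, and for these

$$E|\gamma(T_j,T_j')|\le8\Big(\iint\gamma^2\Big)^{1/2}\le C\sqrt K.$$

The exceptional indices add at most $CKq_0/Q\le Cq$ to $|G|$. Hoeffding's inequality gives

$$P(\text{not twins},\ |G|>Cq\sqrt K)\le\exp(-cq/K).$$

Fix bijections for which this bound holds. Its right side is smaller than any power of $1/n$. Up to a negligible term, pairs that are not twins thus contribute at most

$$Cq\sqrt K\,E\{G^2|r(z')|\}\le CK^{-1/2}N^2\nu=o(N^2\nu)$$

in absolute value. Together with Step 3, this proves the proposition. □

### A.4 Proof of Proposition 2.3(a)

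Take unit vectors $u\in\mathcal H_k$ and $v\perp\mathcal H_k$. Put $w=R_-v$ and $h(\ell)=\ell/(1+\ell)$. Taking expectations in $\langle u,R^{-1}Rv\rangle=0$ and using (A.4), we find

$$\langle u,\bar Rv\rangle=E\{u(z_1)w(z_1)h(\ell)\}+O(1/n).$$

Condition on $R_-$. For $j\ge1$, let $L_j$ be $\langle\Phi_j,R_-\Phi_j\rangle$ minus its mean. Let $\Lambda\le CN$ be the sum of these means, and put $L=\sum_{j\ge1}L_j$ and $L_0=0$. Then $n\ell=\Lambda+L+W+O(p)$, where

$$W=2\sum_{j\ge1}\langle R_-1,\Phi_j\rangle+2\sum_{0\le j<l}\langle\Phi_j,R_-\Phi_l\rangle.$$

By four-wise independence the terms of the last sum are uncorrelated. Hence $EW^2\le C+C\operatorname{tr}(\Sigma R_-\Sigma R_-)\le CN$. Four-wise independence also gives $EL^4\le Cq^2K^4$. Since $\Lambda+L\ge0$ and $h$ has bounded derivatives on $[0,\infty)$,

$$h(\ell)=h(\Lambda/n)+h^{(1)}(\Lambda/n)L/n+O(L^2/n^2+|W|/n+p/n).$$

We have $h(\Lambda/n)\le C\delta$ and $|E(uw)|\le\|\Pi_kw\|$. For $j\ne k$, expanding $w$ into its components shows that $E(uL_jw)=0$. So $|E(uLw)|\le Cd_k$. Using $\|u\|_\infty\le Cd_k^{1/2}$ for the terms in $L^2$ and $W$, we obtain

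$$|\langle u,\bar Rv\rangle|\le C\delta\,E\|\Pi_kR_-v\|+C\frac{d_k+p}{n}+Cd_k^{1/2}\Big(\frac{qK^2}{n^2}+\frac{N^{1/2}}{n}\Big).$$

By (A.7), $E\|\Pi_kR_-v\|\le Cb_k+C\sqrt{d_k/n}$. Take the supremum over $u$ and $v$, and absorb $C\delta b_k$ into the left side. This gives $b_k^2\le C(d_k/n)(1+q^2K^4/n^3)$. Therefore

$$q\lambda b_k^2\le C(d_k/n)\{q\lambda+(q/n)^3K^{4-2m}\}=o(d_k/n),$$

and (A.10) completes the proof. □

### A.5 Proof of Proposition 2.3(b)

The assumptions give $q^5\ge cK^{8m+3}$, so $N^{3/2}=o(q^2)$. They also give $n^{-1/2}=o(q^2/n^2)$ and $q\sim K^{2m}\delta$.

Use the model of Section 3.2. In this proof $R^x$ and $b_0$ refer to the full model. The symbols $\mathcal H,\Phi,G,R,\ell$, and $b_k$ for $k\ge1$, refer to the model with $\mathcal H_0$ removed. Lemma A.1 and (A.11) hold there with the same proofs. For a unit vector $v\in\mathcal H$, put $w=R_-v$, and write $z$ for the deleted observation. Steps 1–3 show that, uniformly in $v$,

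$$E\{xw(z)h(\ell)\}=n^{-2}E\{xG(z,z')^3v(z')\}+o(q^2/n^2)=O(q^2/n^2). \tag{A.14}$$

*Step 1: third moments.* We claim that, with up to two observations deleted from $R$,

$$[\,\|\Phi(z)\|_3]_{\log n}\le Cq^{2/3},\qquad[\,\|(R-I)\Phi(z)\|_3]_{\log n}=o(q^{2/3}). \tag{A.15}$$

For $g\in\mathcal H$, let $\mathsf Bg\in\mathbb R^{q_0}$ have coordinates $E(B_\alpha\Pi_\alpha g)$, so that $\|\mathsf B\|\le1$. Given $B$, the components of $g$ are independent, and their sum has mean $B\cdot\mathsf Bg$. This mean is bounded by $q^{1/2}|\mathsf Bg|$ and has second moment $|\mathsf Bg|^2$. Rosenthal's inequality and (A.1) therefore give

$$\|g\|_3^3\le C\|g\|^2\big(\|g\|+K^{1/2}\max_k\|\Pi_kg\|\big)+Cq^{1/2}|\mathsf Bg|^3.$$

Take $g=A\Phi(z)$, with $A=I$ or $A=\bar R-I$. The first term is at most $CN(N^{1/2}+K+Kq^{1/2}\max_kb_k)$. This is $o(q^2)$, because (A.11) gives $K^2q^{-1/2}b_k\le C(K^{7/2}/n+\delta^{3/2})\to0$.

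For the second term, put $Y=|\mathsf BA\Phi(z)|$ and condition on the signs $B$ of $z$. Then $\Phi(z)$ has mean of norm at most $(q+1)^{1/2}$ and covariance at most $2I$. Since $\mathsf BA$ has rank at most $q$, we get $E(Y^2\mid B)\le Cq\|A\|^2$.

Write $Y=\langle e,\Phi(z)\rangle$, where $e=A^*\mathsf B^*e_0$ and $e_0$ is the maximizing unit vector. Resampling coordinate $k$ lowers $Y$ by at most $CK^{1/2}\|\Pi_ke\|$. So (A.5) gives $[Y]_{\log n}\le C\|A\|(q+K\log n)^{1/2}\le C\|A\|q^{1/2}$. Thus

$$[\,\|A\Phi(z)\|_3]_{\log n}\le\{C\|A\|+o(1)\}q^{2/3}.$$

Now $\|\bar R-I\|\to0$, and (A.6) bounds the contribution of $R-\bar R$ by $C(\delta\log n)^{1/2}q^{2/3}$. This proves (A.15).

*Step 2: the product of means.* Fix $z$, and let $E_-$, $\operatorname{Var}_-$ and $\operatorname{Cov}_-$ refer to the other $n-1$ observations. By the Efron–Stein inequality and (A.4),

$$|E_-h(\ell)-h(E_-\ell)|\le\operatorname{Var}_-\ell\le C\delta n^{-2}E_-\|R_{--}\Phi(z)\|_3^3,$$

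where $R_{--}$ has two observations deleted. By (A.15), this is $o(q^2/n^2)$ in $L_2$ as a function of $z$.

The reflection $t\mapsto1-t$ exchanges even and odd cells. Let $U_k$ be whichever of $T_k$ and $1-T_k$ lies in an even cell. The vector $U$ is independent of $x$ and the parities jointly. Let $\Gamma$ be the group of sign vectors of length $q$ whose part indexed by $\mathbb F$ is a signed character. Reflecting the coordinates at which an element of $\Gamma$ is negative preserves both the law of $\mathbf T$ and the penalty. So the function $z\mapsto E_-\ell$ is invariant under $\Gamma$.

This function is a sum of functions of at most two coordinates, and the coordinates of a uniform element of $\Gamma$ are pairwise independent fair signs. Averaging over $\Gamma$ shows that it depends on $U$ alone. Since $E\{xg(z)\mid U\}=0$ for every $g\in\mathcal H$, we have $E\{x\,E_-w(z)\,h(E_-\ell)\}=0$. Hence

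$$E\{x\,E_-w(z)\,E_-h(\ell)\}=o(q^2/n^2).$$

*Step 3: the covariance.* We use the telescoping identity (see Chatterjee, 2008)

$$\operatorname{Cov}(Y_1,Y_2)=\tfrac12\sum_jE\{(Y_1-Y_1^{(j)})(Y_2^{[j-1]}-Y_2^{[j]})\},$$

where $[j]$ means that the first $j$ variables are replaced by their copies. Take $Y_1=h(\ell)$ and $Y_2=w(z)$. Let $R_1$ and $R_2$ be the versions of $R$ built from the $n-2$ observations held fixed in the first and second difference. Put $\hat G_i=\langle\Phi(z),R_i\Phi(z')\rangle$. By (A.4), adding a point $z'$ changes $Y_1$ and $Y_2$ by

$$\phi_1=-\{1+O(\delta)\}\hat G_1^2/n^2,\qquad\phi_2=-\{1+O(\delta)\}\hat G_2\,(R_2v)(z')/n.$$

The $j$th term of the identity, including the factor $1/2$, is the expectation of $E'(\phi_1\phi_2)-E'\phi_1\,E'\phi_2$. The products of means sum to $O(N^{3/2}/n^2)=o(q^2/n^2)$.

Multiply the remaining terms by $x$ and integrate over $z$ first. As a function of $z$, $\hat G_i$ is $R_i\Phi(z')$. By Hölder's inequality and (A.15), the integral of $|n^3\phi_1\phi_2-G^3(R_2v)(z')|$ is at most $|(R_2v)(z')|$ times a variable of $L_2$ norm $o(q^2)$. The integral of $|G|^3$ has $L_2$ norm $O(q^2)$. Since $\|R_2v-v\|_2=o(1)$, the Cauchy–Schwarz inequality shows that

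$$E\{x\operatorname{Cov}_-(h(\ell),w(z))\}=n^{-2}E\{xG^3v(z')\}+o(q^2/n^2)=O(q^2/n^2).$$

With Step 2, this proves (A.14).

*Step 4: the main term.* Condition on $x$, the two labels, and the sign vectors $B,B'$ of $z,z'$. Then $G=\kappa B\cdot B'+Y$, where $\kappa=\|E(B_\alpha\Phi_\alpha)\|^2\le1$. Here $Y-1$ is a sum of independent centered terms bounded by $CK$, with total variance at most $CN$. So $Y$ has conditional $L_6$ norm $O(N^{1/2})$. Testing against $\psi$ gives $\kappa\ge Q^{-2m}/\|\psi\|^2\ge c$. Using (A.13) and $E\{(B\cdot B')^2\mid B'\}=q_0$, we get

$$E\{xG^3r(z')\}=\kappa^3\nu\,E\{x(B\cdot B')^3\rho'\}+O(N^{3/2}\nu).$$

If either label is 0, then $B\cdot B'$ is a sum of independent signs, and the contribution to the last expectation is $O(q^{3/2})$. If both labels are $-1$, then $B'=\pm B$ with probability $1/q_0$, and otherwise $B\cdot B'=0$. This case contributes $\rho_0q_0^2/4$. Hence $E\{xG^3r(z')\}\ge cq^2\nu$.

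*Step 5: the full model.* Block inversion gives

$$\langle x,R^xv\rangle=-\langle x,R^xx\rangle\,n^{-1}\sum_ix_i(Rv)(z_i),\qquad\langle x,R^xx\rangle=1+O(\eta).$$

By (A.4) and $E(xw)=0$, the sample average has mean $-E\{xw(z)h(\ell)\}$. By (A.7), $E|\langle x,R^xv\rangle|\le C(b_0+n^{-1/2})$. Therefore

$$E\langle x,R^xv\rangle=E\{xw(z)h(\ell)\}+o(b_0+n^{-1/2}).$$

Taking the supremum over $v$ and using (A.14) gives $b_0\le Cq^2/n^2$. Taking $v=r/\|r\|$ then gives $E\langle x,R^xr\rangle\ge c\nu q^2/n^2$. Since $\nu^2q^4/n^4\sim e_n/K^4$, the result follows from (A.10). □

### A.6 Proof of Proposition 2.4

(a) Since $E\|\xi\|^2+\|r\|^2\le C\delta$, the first-half fit satisfies $\|\tilde g-g_0\|^2=O_P(\delta)$. Put $w=(I-\Pi_k^+)(g_0-\tilde g)$. The refit is linear in the response and reproduces constants. It therefore differs from the second-half oracle estimate by

$$\Pi_k(I+\Pi_k^+\Delta\Pi_k^+)^{-1}\Pi_k^+\hat\Sigma w,$$

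where the operators are computed from the second half. Given the first half, $\Pi_k^+\hat\Sigma w$ is an average of independent terms with mean $\Pi_k^+\Sigma w=0$. Its mean squared norm is at most $Cd_k\|w\|_2^2/n=o_P(d_k/n)$. By (A.9), the average of the two half-sample oracle estimates differs from $g_k^o$ by $o_P(\sqrt{d_k/n})$. This proves (a).

(b) Fix a large $H$. Put $q_1=\lceil Hq_*\rceil\le q$, $l=\lceil H^{-1/2}n/q_*\rceil$ and $a^2=(2\pi)^{-2m}l^{-2m-1}$. For $k\le q_1$, let

$$f_{0k}(t)=a\sum_{j=1}^l\omega_{kj}\sqrt2\sin(2\pi jt),$$

with independent fair signs $\omega_{kj}$. Let the other functions vanish. Then $J(f_{0k})\le1$, and $la^2$ lies between $cH^m/q_*$ and $CH^m/q_*$.

The signal has variance at most $CH^{m+1}$. So the mutual information between the signs and the data is at most $(n/2)\log(1+CH^{m+1})$. There are $q_1l\ge H^{1/2}n$ independent signs. For large $H$, the average information per sign is thus at most $1/4$, and by symmetry the same holds among the signs of $f_{01}$.

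By Pinsker's inequality, the mean square of the posterior mean of a sign is at most twice its information. Hence every estimator of $f_{01}$ has Bayes risk at least $la^2/2$. Projecting the estimator onto the convex hull of the possible functions does not increase the loss, and bounds it by $4la^2$. The loss therefore exceeds $la^2/4$ with probability at least $1/16$. Since $H$ is arbitrary, (b) follows. □

## References

Alon, N., Matias, Y., and Szegedy, M. (1999), "The space complexity of approximating the frequency moments," *J. Comput. System Sci.*, 58, 137–147.

Bai, Z. and Silverstein, J. W. (2010), *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., New York: Springer.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005), "Moment inequalities for functions of independent random variables," *Ann. Probab.*, 33, 514–560.

Carter, J. L. and Wegman, M. N. (1979), "Universal classes of hash functions," *J. Comput. System Sci.*, 18, 143–154.

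Chatterjee, S. (2008), "A new method of normal approximation," *Ann. Probab.*, 36, 1584–1610.

Du, P., Cheng, G., and Liang, H. (2012), "Semiparametric regression models with additive nonparametric components and high dimensional parametric components," *Comput. Statist. Data Anal.*, 56, 2006–2017.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026), "Minimax additive regression under unknown dependent designs," arXiv:2609.39212.

Gregory, K., Mammen, E., and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models," *Ann. Statist.*, 49, 1514–1536.

Heckman, N. E. (1986), "Spline smoothing in a partly linear model," *J. Roy. Statist. Soc. Ser. B*, 48, 244–248.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal estimation in additive regression models," *Bernoulli*, 12, 271–298.

Jirak, M., Meister, A., and Rohde, A. (2026), "Asymptotic equivalence for nonparametric additive regression," arXiv:2602.10274.

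Lei, L. and Ding, P. (2021), "Regression adjustment in completely randomized experiments with a diverging number of covariates," *Biometrika*, 108, 815–828.

Mammen, E., Linton, O., and Nielsen, J. (1999), "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions," *Ann. Statist.*, 27, 1443–1490.

Newey, W. K. and Robins, J. M. (2018), "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Rice, J. (1986), "Convergence rates for partially splined models," *Statist. Probab. Lett.*, 4, 203–208.

Rothaus, O. S. (1976), "On 'bent' functions," *J. Combin. Theory Ser. A*, 20, 300–305.

Schick, A. (1986), "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, 14, 1139–1151.

Stone, C. J. (1985), "Additive regression and other nonparametric models," *Ann. Statist.*, 13, 689–705.

Tropp, J. A. (2015), "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 8, 1–230.

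van de Geer, S. and Muro, A. (2015), "Penalized least squares estimation in the additive model with different smoothness for the components," *J. Statist. Plann. Inference*, 162, 43–61.

Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components," arXiv:1403.1088.

**Table 1:** Worst-case guarantees for cubic splines under (C1)–(C4), with $p=1$, $\lambda\sim n^{-4/5}$ and $q=o(n^{4/5}/\log^2n)$.

| Independence | Estimator | Rate $n^{-1/2}$ for $\beta$ | Rate $n^{-2/5}$ for $f_k$ |
|---|---|---|---|
| Pairwise | (2.2) | if and only if $q=O(n^{3/5})$ | if and only if $q=O(n^{16/25})$ |
| Three-wise | (2.2) | holds if $q=O(n^{3/5})$; can fail if $q/n^{19/25}\to\infty$ | holds if $q=O(n^{16/25})$; open beyond |
| Four-wise | (2.2) | whole range | whole range |
| Pairwise | cross-fitted refit | whole range | whole range |
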